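# From Context-Free to Contextual Pricing with Offline Regression: A General Reduction and Its Sharp Adaptivity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The known reduction from contextual pricing with general demand to offline regression explores over a price grid, so it gains nothing from economic structure such as regularity. We give a reduction that inherits the structure exploited by a context-free algorithm. Suppose that contexts are i.i.d., feedback takes finitely many values, and an offline oracle learns the feedback law from $n$ samples with squared Hellinger error $D/n$. Suppose also that, for each fixed context, a given algorithm has regret $\tilde{\mathcal O}(m^\alpha)$ over $m$ rounds, with $\alpha\ge 1/2$, using at most $M$ batches. We obtain contextual regret $\tilde{\mathcal O}(T^\alpha D^{1-\alpha}+\sqrt{MTD})$ with $\tilde{\mathcal O}(M)$ oracle calls. For Myerson-regular valuations this is $\tilde{\mathcal O}(\sqrt{TD})$, which is nearly minimax optimal for finite classes. The exponent $\alpha$ is preserved with up to $m^{2\alpha-1}$ batches. For reductions that use the oracle as a black box, we show that this threshold is sharp and determine the optimal worst-case exponent above it.

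## 1 Introduction

In contextual dynamic pricing, a seller observes features of a customer, posts prices, and sees what is bought. Much is known when there are no contexts. Regular valuations allow $\tilde{\mathcal O}(\sqrt T)$ regret (Singla & Wang, 2024). Concave revenue in many prices allows the same rate with polynomial dependence on the dimension (Agarwal et al., 2013). A broker posting two prices can achieve $\tilde{\mathcal O}(T^{2/3})$ (Brüstle et al., 2026). Each result uses its own way of exploring.

The paper *Neural Dynamic Pricing: Provable and Practical Efficiency* (hereafter NDP) delegates the dependence on contexts to a regression oracle for the purchase probability. Its algorithm has two versions. The first needs an online oracle, which NDP obtains for networks that stay near their initialization. The second needs only ordinary offline training, and has regret $\tilde{\mathcal O}(T^{2/3}D^{1/3})$ when the oracle's error on $n$ samples is $D/n$. This bound does not improve when demand is regular, and its price grid grows exponentially with the number of products.

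> **Question**: *Can offline regression make an arbitrary context-free pricing algorithm contextual while keeping its regret rate?*

One would like to run the given algorithm on the fitted demand curve of each arriving customer. There are two obstacles.

(i) An offline oracle is accurate only where data were collected, while the algorithm moves to new prices in response to what it sees.

(ii) The oracle is accurate only on average over contexts. It can mislead the algorithm on a constant fraction of them, and the seller does not know which.

We propose `DP-Lift`, which handles both. Our contributions are as follows. They assume i.i.d. contexts, finitely many outcomes, and the oracle guarantee of Assumption 3.1.

- **A general reduction.** An algorithm with regret $\tilde{\mathcal O}(m^\alpha)$, $\alpha\ge1/2$, and at most $M$ batches yields contextual regret $\tilde{\mathcal O}(T^\alpha D^{1-\alpha}+\sqrt{MTD})$ (Theorem 5.1). The reduction has polynomial overhead and trains the oracle only on i.i.d. samples.
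- **New rates with offline regression.** We obtain $\tilde{\mathcal O}(\sqrt{TD})$ for regular valuations, the same rate up to a polynomial in the dimension for concave Lipschitz revenue, and $\tilde{\mathcal O}(T^{2/3}D^{1/3})$ for bilateral trade (Corollary 5.3).
- **The exact cost of adaptivity.** With $m^\beta$ batches and $\beta>2\alpha-1$, the best exponent a black-box reduction can guarantee is $(1+\beta)/(3+\beta-2\alpha)$ (Corollary 5.2 and Theorem 5.4). In particular, a fully adaptive $\sqrt T$ algorithm always yields $T^{2/3}$, and on some problems nothing better is possible.

## 2 Related Works

**Contextual Dynamic Pricing.** NDP is the closest work, and we follow it in regressing the customer's response. Semi-parametric methods, such as those of Fan et al. (2026) and Xu & Wang (2026), model the valuation as a function of the context plus noise with a common law. Here the whole demand curve may change with the context.

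**Contextual Bandits.** Foster & Rakhlin (2020) reduce finite-action problems to online regression, and Foster et al. (2021) treat general structure through the decision-estimation coefficient. Offline oracles are known to suffice for finite action sets (Simchi-Levi & Xu, 2022), for linear and related structure (Xu & Zeevi, 2020), and under a coverage-based condition that includes bounded eluder dimension (Qin & Zhang, 2026). Our condition is different: it asks only for an algorithm for the context-free problem. Foster et al. (2024) convert offline estimators into online ones by computing over the regression class, which our reduction never accesses.

**Origins of the Techniques.** Several ingredients have precedents.

- Running an algorithm on a reference model appears in the lower bounds of Foster et al. (2021) and in Brüstle et al. (2026).
- Xu & Zeevi (2020) reconstruct a counterfactual history for each context.
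- Our progress argument adapts the "explore or exploit" argument of Kearns & Singh (2002) to the decision tree of an algorithm. Its potential is related to coverability (Xie et al., 2023).
- Our probing weights are a form of inverse gap weighting (Abe & Long, 1999).

## 3 Preliminaries

**Problem Setting.** Let $\mathcal P$ be a set of prices, price vectors or other offers. Let $\mathcal Y$ be a finite set of outcomes, and let $u:\mathcal P\times\mathcal Y\to[0,1]$ be a known payoff. A *demand model* maps each $p\in\mathcal P$ to a law on $\mathcal Y$. In round $t$, the seller sees an i.i.d. context $x_t$, posts $p_t$, and observes $y_t\sim f^\star(x_t,p_t)$. For every $x$, the model $f^\star(x,\cdot)$ lies in a class $\mathcal G$. Define

$$r(x,p)=\mathbb E_{y\sim f^\star(x,p)}u(p,y),\qquad \Delta(x,p)=\sup_{p'}r(x,p')-r(x,p),$$

and $\text{Regret}(T)=\mathbb E\sum_{t\le T}\Delta(x_t,p_t)$. The setting of NDP has $\mathcal P=[0,1]$, $\mathcal Y=\{0,1\}$ and $u(p,y)=py$. All maps are assumed measurable.

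**Regression Oracle.** Let $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. If $\hat r$ is the payoff predicted by $\hat f$, then

$$|\hat r(x,p)-r(x,p)|\le H\big(\hat f(x,p),f^\star(x,p)\big).\tag{1}$$

**Assumption 3.1.** *There is a known $D\ge1$ with the following property. Given $n\le T$ i.i.d. rounds collected with a randomized pricing rule $\pi$, the oracle returns $\hat f$ such that*

$$\mathbb E\,H^2\big(\hat f(x,p),f^\star(x,p)\big)\le D/n.$$

*The expectation is over $\hat f$, a fresh context $x$, and $p\sim\pi(\cdot\mid x)$.*

The predictions need not lie in $\mathcal G$. Since $H^2\le D_{KL}$, the offline assumption of NDP with logarithmic loss and realizability gives $D=2+\max_{n\le T}n\,\mathcal E_{\mathcal F,1/T}(n)$, where $\mathcal E_{\mathcal F,\delta}$ is its excess risk bound. Maximum likelihood over a finite class $\mathcal F\ni f^\star$ gives $D=\mathcal O(1+\log|\mathcal F|)$.

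**Base Algorithm.** A batched algorithm $\mathsf A_m$ draws a random seed and then posts $m$ prices in batches. Each batch is a nonempty list determined by the seed and the outcomes of earlier batches. A fully adaptive algorithm has $m$ batches.

**Assumption 3.2.** *There are known $C\ge1$, $\alpha\in[1/2,1)$ and an integer $M$ such that, for every $m\le\bar m$, the algorithm $\mathsf A_m$ always uses at most $M$ batches and has expected regret at most $Cm^\alpha$ on every model in $\mathcal G$.*

A batch bound that holds with probability $1-\mathcal O(1/m)$ can be enforced by putting all remaining rounds in the last permitted batch. This adds $\mathcal O(1)$ regret.

## 4 Algorithm

To *post from* a list $A$ is to post a uniformly random entry. We write $r(x,A)$, $\hat r(x,A)$ and $\Delta(x,A)$ for averages over the list. An *episode* is a block of rounds that applies one pricing rule, with fresh randomness in each round, and then calls the oracle on that block. Assumption 3.1 therefore applies to every episode.

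The seller maintains an *incumbent* rule that maps $x$ to a random list $A_0$. Each round begins by drawing this list, and we write $z=(x,A_0)$. Fix $\bar m=4^S$ with $S\ge1$, and set $\Lambda=2S+8$ and $B_0=\Lambda^2D$.

---

**Algorithm 1** `DP-Lift` (halted after round $T$)

1. Let the incumbent be any fixed price.
2. **For** stage $s=1,\dots,S$, with $m=4^s$ and $n_0=\lceil B_0m\rceil$:
   - (a) Run an episode of $n_0$ rounds posting from $A_0$. Let $v(z)$ be the fitted payoff of $A_0$.
   - (b) For $k=0,\dots,s$, run $\text{Cover}(4^{-k}m,\,2^kB_0)$ to obtain a candidate rule $\mathcal C_k$.
   - (c) Run Probe with length $n_0$ and tolerance $m^{-1/2}$, drawing requests from $\mathcal C_k$ with $k$ uniform.
   - (d) Define the next incumbent. Given $z$, draw $2\Lambda$ independent lists from each $\mathcal C_k$ and keep those with weight $1$ in (c). Add $A_0$ with score $v(z)$, and return the list with the highest score.
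3. Post from the last incumbent in all remaining rounds.

---

**Probing a Request.** Probe takes a length $n\le n_0$, a tolerance $\theta\ge2^{-S}$, and a rule that draws a nonempty list $A$, the *request*, given $z$. For $i=S,S-1,\dots,0$, it does the following.

1. Run an episode of $n$ rounds. In each, draw $z$ and $A$. If $(z,A)$ passes tests $S,\dots,i+1$, post from $A$ with probability $2^{-i}$. In all other cases post from $A_0$.
2. Let $\hat r_i$ be the fitted payoff. For $i\ge1$, a pair $(z,A)$ *passes test $i$* if $2^{-i}\big(v(z)-\hat r_i(x,A)\big)\le\theta$.

The *weight* $w(z,A)$ is $2^{-i}$ if $i$ is the first test failed, and $1$ if none is failed. A list of weight $1$ has *score* $\hat r_0(x,A)$.

**Covering the Decision Tree.** The routine $\text{Cover}(m,B)$ uses

$$M_m=\min\{M,m\},\quad b=\frac m{M_m},\quad n=\lceil Bb\rceil,\quad \theta=Cm^{\alpha-1}+b^{-1/2},\quad N=128M_m .$$

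For a fixed seed, $\mathsf A_m$ is a finite tree. An internal node $h$ carries a batch $A(h)$ and has one child for each outcome sequence of that batch. A leaf carries the list of all $m$ prices on its path.

Step $t$ of Cover adds an amount $\mu_t(h)\ge0$ of *coverage* to each internal node. This amount depends on $z$ and the seed, which we suppress. Put $\nu_t=\sum_{j<t}\mu_j$ and $\mu_I=\sum_{j\in I}\mu_j$. A dyadic interval is a set $\{a2^i+1,\dots,(a+1)2^i\}$ with integers $a,i\ge0$. Step $t=1,\dots,N$ has three parts.

1. **Define simulation $t$.** Draw a seed and walk down from the root. Let $P_t(h)$ be the probability of visiting $h$, given $z$ and the seed. Stop at a leaf, or at an internal node with $\nu_t(h)<P_t(h)$. Otherwise, draw the outcomes of $A(h)$ independently from $\hat f_I(x,\cdot)$. Here $I$ maximizes $\mu_I(h)$ among the at most $\Lambda$ intervals in the dyadic decomposition of $\{1,\dots,t-1\}$.

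2. **Probe its stopping node.** Run Probe with parameters $n$ and $\theta$. Request $A(h)$ if the simulation stops at an internal node $h$, and $A_0$ otherwise. With the resulting weights $w_t$, set
$$\mu_t(h)=\mathbb 1\{\nu_t(h)<P_t(h)\}\;P_t(h)\,w_t(z,A(h))\,\frac b{|A(h)|}.$$

3. **Replay.** For each dyadic interval $I$ ending at $t$, run an episode of $|I|n$ rounds. In each round, pick $j\in I$ uniformly and draw a request $A$ of step $j$. Post from $A$ with probability $w_j(z,A)$, and from $A_0$ otherwise. Call the fitted model $\hat f_I$.

The resulting *candidate rule* runs simulation $t$ for a uniform $t\le N$. It returns the list at the leaf reached, or $A_0$ if no leaf is reached.

The stopping rule addresses obstacle (i), because the simulation trusts a prediction only at nodes with enough data. The levels $k$ address obstacle (ii). A larger $k$ simulates a shorter run with more data per price, and serves contexts on which the oracle is less accurate.

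**Remark.** The tree is never stored. The values $P_t(h)$ and $\nu_t(h)$ depend only on quantities along the path to $h$, so they are computed while walking. One round needs $\mathcal O(\Lambda^3)$ runs of the base algorithm and $\tilde{\mathcal O}(\bar mM)$ model evaluations and arithmetic operations. This is polynomial in $T$ when $\bar m\le T$. We make no claim about empirical performance.

## 5 Theoretical Analysis

### 5.1 Regret Upper Bound

**Theorem 5.1.** *With i.i.d. contexts and under Assumptions 3.1 and 3.2, Algorithm 1 makes $\mathcal O(M\Lambda^3)$ oracle calls and guarantees*

$$\text{Regret}(T)\le\mathcal O\Big(\Lambda^4D\big(C\bar m^{\alpha}+\sqrt{\bar mM}\big)+\Lambda\,CT\bar m^{\alpha-1}\Big).$$

*In particular, $\bar m\asymp T/D$ gives $\tilde{\mathcal O}\big(CT^\alpha D^{1-\alpha}+\sqrt{MTD}\big)$.*

The proof is in Appendix A.

**Corollary 5.2.** *Let Assumption 3.1 hold. Suppose that for all $m\le T$ the base algorithm has regret $\tilde{\mathcal O}(m^\alpha)$ and $\tilde{\mathcal O}(m^\beta)$ batches, where $\alpha\in[1/2,1)$ and $\beta\in[0,1]$. Then a suitable $\bar m$ gives*

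$$\text{Regret}(T)\le\tilde{\mathcal O}(T^\eta D^{1-\eta}),\qquad \eta=\max\Big\{\alpha,\ \frac{1+\beta}{3+\beta-2\alpha}\Big\}.$$

*Proof.* Let $a=\max\{\alpha,(1+\beta)/2\}$. Take $\bar m$ to be the largest power of $4$ not exceeding $(T/D)^{1/(1+a-\alpha)}$. If that quantity is below $4$, the claim is trivial. $\square$

We apply this with three known algorithms. The regret bounds are their authors' results, and the batch counts are read off from the algorithms.

- For a regular valuation distribution on $[0,1]$, Singla & Wang (2024, Section 2) obtain regret $\mathcal O(\sqrt m\log m)$. They use $\mathcal O(\log m)$ phases of ternary and binary searches, hence $\mathcal O(\log^2m)$ batches.
- For an $L$-Lipschitz concave reward on $[0,1]^d$ with bounded noise, Agarwal et al. (2013) obtain regret $\tilde{\mathcal O}(\text{poly}(d,L)\sqrt m)$. They form $\text{poly}(d,\log m)$ point estimates, each from one batch.
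- For profit in bilateral trade with any joint valuation law on $[0,1]^2$ and one-bit feedback, Brüstle et al. (2026, Section 3.1) obtain regret $\tilde{\mathcal O}(m^{2/3})$. After one nonadaptive phase they form $\tilde{\mathcal O}(m^{1/3})$ estimates, each from one batch.

**Corollary 5.3.** *With i.i.d. contexts and under Assumption 3.1, the following bounds hold.*

| Structure at every context | Regret | Oracle calls |
|---|---|---|
| One product, regular valuation on $[0,1]$ | $\tilde{\mathcal O}(\sqrt{TD})$ | $\text{polylog}(T)$ |
| $d$ prices, revenue concave and $L$-Lipschitz in prices | $\tilde{\mathcal O}(\text{poly}(d,L)\sqrt{TD})$ | $\text{poly}(d,\log T)$ |
| Bilateral trade, any valuations in $[0,1]^2$ | $\tilde{\mathcal O}(T^{2/3}D^{1/3})$ | $\tilde{\mathcal O}(T^{1/3})$ |

**Discussion on Theorem 5.1.** Offline inverse gap weighting on a grid gives the exponents $2/3$, $(d+1)/(d+2)$ and $3/4$ for these three rows. To our knowledge, none of the improved rates was known for a reduction to offline regression.

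The neural network bound used by NDP has the form $\tilde{\mathcal O}(n^{-\kappa})$ for the excess risk. With such an oracle for logarithmic loss, regularity improves the regret from $\tilde{\mathcal O}(T^{1-\kappa/3})$ to $\tilde{\mathcal O}(T^{1-\kappa/2})$. The fitted curves need not be regular, or even monotone.

### 5.2 Lower Bounds

A *black-box seller* knows $\mathcal G$, $D$ and the context law, and sees all data and all oracle outputs. It knows nothing more about the regression class. Thus $f^\star$ may be any map into $\mathcal G$, and the oracle may be any procedure that meets its error bound, including one that knows $f^\star$ and the seller's pricing rules $\pi_t$. Theorem 5.1 holds in this model.

**Theorem 5.4.** *Fix $\alpha\in[1/2,1)$ and $\beta\in(2\alpha-1,1]$, and let $\eta=(1+\beta)/(3+\beta-2\alpha)$. For all large $T$ and all $1\le D\le\sqrt T$, there is a finite problem with the following properties.*

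1. *For each $m\le T$, some base algorithm has regret $\mathcal O(m^\alpha\log T)$ on $\mathcal G$ and at most $3m^\beta$ batches.*
2. *For every black-box seller, some $f^\star$ and some oracle force*
$$\text{Regret}(T)\ge\Omega\big(T^\eta D^{1-\eta}/\log^2T\big).$$
*After every round $t$, this oracle returns a map $\hat f_t$ into $\mathcal G$ that surely satisfies*
$$\sum_{\tau\le t}\mathbb E_{x,\;p\sim\pi_\tau(\cdot\mid x)}H^2\big(\hat f_t(x,p),f^\star(x,p)\big)\le D.\tag{2}$$

**Proposition 5.5.** *For $1\le k\le T$, there is a class $\mathcal F$ of $2^k$ single-product models, with regular valuations and i.i.d. contexts, on which every seller has worst-case regret $\Omega(\sqrt{kT})$.*

**Discussion on the Lower Bounds.** Condition (2) implies the error bound of Assumption 3.1 for every episode. So the exponent in Corollary 5.2 cannot be improved above the threshold, even by retraining on all past data after every round. The hard problem is artificial. It limits general reductions and does not assert that any particular economic model is hard. Proposition 5.5 places no restriction on the seller, and shows that the first row of Corollary 5.3 is nearly minimax optimal for finite classes.

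## A Proof of Theorem 5.1

Regret per round is nonnegative, so we may analyze a run in which all stages finish. In this analysis, an episode longer than $T$ returns $f^\star$, which does not affect the first $T$ rounds. Expectations are over the fitted models and a fresh draw of $z$ and the request. We often omit $x$ and $z$.

For a call to Probe, define $\xi=\xi(z,A)\ge0$ by

$$\xi^2=\big(v-r(A_0)\big)^2+\sum_{i:\,2^{-i}\le w}2^{-i}\big(\hat r_i(A)-r(A)\big)^2 .$$

**Lemma A.1.** *We have $\mathbb E\xi^2\le\Lambda D/n$. Moreover:*

- *(a) Posting from $A$ with probability at most $w$, and otherwise from $A_0$, has regret at most $\Delta(A_0)+2\theta+4\xi$.*
- *(b) If $w<1$, then $w\Delta(A)\ge\theta-2\xi$ and $r(A)-r(A_0)\le\xi+\xi^2/(4\theta)$.*
- *(c) If $w=1$, the score of $A$ is within $\xi$ of $r(A)$.*

*Proof.* The event $2^{-i}\le w$ is determined by the fits made before episode $i$. On that event, episode $i$ posts from $A$ with probability $2^{-i}$. By (1), Jensen's inequality and Assumption 3.1, each of the $S+2$ terms of $\xi^2$ has expectation at most $D/n$. For the first term we use $n_0\ge n$.

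Whenever $2^{-i}\le w$, we have $|\hat r_i(A)-r(A)|\le2^{i/2}\xi$. This gives (c), and also

$$\big|2^{-i}(v-\hat r_i(A))-2^{-i}(r(A_0)-r(A))\big|\le2\xi.\tag{3}$$

For (a), it suffices to show $w(r(A_0)-r(A))\le2\theta+4\xi$. This is clear if $w=2^{-S}\le\theta$. Otherwise the test at weight $w/2$ was passed, and (3) applies.

For (b), the test at weight $w$ was failed. By (3),

$$w\Delta(A)\ge w\big(r(A_0)-r(A)\big)\ge\theta-2\xi.$$

The failed test also gives

$$r(A)-r(A_0)\le\xi+\frac{\xi}{\sqrt w}-\frac\theta w\le\xi+\frac{\xi^2}{4\theta}.\qquad\square$$

Now consider one call to Cover. Let $P^\star(h)$ be the probability, given the seed, that $\mathsf A_m$ visits $h$ when run on $f^\star(x,\cdot)$. Put

$$e_I(h)=\sum_{p\in A(h)}H^2\big(\hat f_I(x,p),f^\star(x,p)\big).$$

Let $e_t(h)=e_I(h)$ for the interval $I$ selected at $h$ in step $t$, with $e_1=0$.

**Lemma A.2.** *Fix $z$, the seed and all fitted models. Simulation $t$ stops at a node with $P_t(h)>4P^\star(h)$ with probability at most $12\sum_h\nu_t(h)e_t(h)$.*

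*Proof.* Follow $Z=\sqrt{P^\star(h)/P_t(h)}$ along the simulated path. It starts at $1$. Suppose the simulation continues from $h$, and let $\hat q$ and $q^\star$ be the fitted and true laws of the batch outcomes. Subadditivity for product laws gives $H^2(\hat q,q^\star)\le e_t(h)$. The next value is $Z'=Z\sqrt{q^\star(y)/\hat q(y)}$ with $y\sim\hat q$. Hence

$$\mathbb E[Z'-Z]=-\tfrac12ZH^2(\hat q,q^\star),\qquad \mathbb E(Z'-Z)^2\le Z^2H^2(\hat q,q^\star).$$

For $Z\in[1/2,3/2]$, it follows that

$$\mathbb E(Z'-1)^2-(Z-1)^2\le\big(Z|Z-1|+Z^2\big)e_t(h)\le3e_t(h).$$

Freeze $Z$ when it first leaves this interval. The simulation continues from $h$ only if $P_t(h)\le\nu_t(h)$. The final value therefore satisfies $\mathbb E(Z-1)^2\le3\sum_h\nu_t(h)e_t(h)$. The event in the lemma forces an exit, and an exit gives $(Z-1)^2>1/4$. Markov's inequality completes the proof. $\square$

**Lemma A.3.** *Let $B\ge\Lambda D$. Then $\text{Cover}(m,B)$ lasts at most $512\Lambda Bm$ rounds, each with expected regret at most $\mathbb E\Delta(A_0)+6\theta$. Outside an event of probability $112\Lambda^2D/B$, determined by $z$ and the fitted models, its candidate satisfies $\Delta(A)\le16Cm^{\alpha-1}$ with conditional probability at least $1/4$.*

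*Proof.* **Cost.** The probes use $N(S+1)n$ rounds and the replays at most $\Lambda Nn$. Since $n\le2Bb$, the total is at most $512\Lambda Bm$. Lemma A.1(a) applies to both kinds of round, and $\mathbb E\xi\le\sqrt{\Lambda D/n}\le b^{-1/2}\le\theta$.

**Accuracy.** From now on, $\sum_h$ includes the average over the seed. One round of the replay of $I$ posts each entry of $A(h)$, as a request from $h$, with probability $\mu_I(h)/(|I|b)$. Assumption 3.1 gives

$$\mathbb E\sum_h\mu_I(h)e_I(h)\le|I|b\cdot\frac D{|I|n}\le\frac DB .$$

The interval selected at $h$ has $\mu_I(h)\ge\nu_t(h)/\Lambda$, and there are at most $\Lambda$ intervals. Thus $\mathbb E\sum_h\nu_t(h)e_t(h)\le\Lambda^2D/B$.

Call a stopping node of simulation $t$ *bad* if $P_t(h)>4P^\star(h)$, or if its request has $\xi>\theta/4$ in the probe of step $t$. Let $\rho_t$ be the probability of stopping at a bad node, given $z$ and the fits. Lemmas A.1 and A.2 and the inequality $n\theta^2\ge B$ give

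$$\mathbb E\rho_t\le\frac{12\Lambda^2D}B+\frac{16\Lambda D}{n\theta^2}\le\frac{28\Lambda^2D}B .$$

By Markov's inequality, $N^{-1}\sum_t\rho_t\le1/4$ outside an event of probability $112\Lambda^2D/B$. Fix $z$ and fits outside that event.

**Progress.** For internal nodes, define

$$\lambda(h)=1+\frac{|A(h)|}b+\frac{2|A(h)|\,\Delta(A(h))}{b\theta},\qquad \Phi_t=\sum_h\lambda(h)\min\{\nu_t(h),8P^\star(h)\}.$$

A true run has at most $M_m$ batches, exactly $m$ prices, and expected regret at most $Cm^\alpha\le m\theta$. Hence $\sum_hP^\star(h)\lambda(h)\le4M_m$, and $\Phi_t\le32M_m$.

Let $h$ be an internal stopping node of simulation $t$ that is not bad, and write $w=w_t(z,A(h))$. Either $w=1$, or Lemma A.1(b) gives $w\Delta(A(h))\ge\theta/2$. The second term of $\lambda$ in the first case, and the third term in the second, show that

$$\lambda(h)\mu_t(h)\ge P_t(h).$$

Also $\nu_t(h)<P_t(h)\le4P^\star(h)$, so $8P^\star(h)-\nu_t(h)\ge P_t(h)$. The contribution of $h$ to $\Phi$ therefore grows by at least

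$$\lambda(h)\min\{\mu_t(h),P_t(h)\}\ge P_t(h).$$

No contribution decreases. Summing over $t$, the simulation of a uniform step stops at such a node with probability at most $32M_m/N=1/4$.

**Quality of the leaves.** By Markov's inequality, the leaves whose lists have $\Delta(A)>16Cm^{\alpha-1}$ have total $P^\star$-probability at most $1/16$. Those that are not bad have total $P_t$-probability at most $1/4$.

Bad nodes, other internal nodes and these leaves together have probability at most $3/4$. Every remaining outcome is a leaf with the stated property. $\square$

**Lemma A.4.** *Whatever the incumbent at the start of stage $s$, the next incumbent has expected regret per round $\mathcal O(\Lambda Cm^{\alpha-1})$, where $m=4^s$.*

*Proof.* Put $\varepsilon_k=16C(4^{-k}m)^{\alpha-1}$. Then $\varepsilon_s\ge1$, and $\alpha\ge1/2$ gives $\varepsilon_k\le2^k\varepsilon_0$. Let $A^\ast$ have the largest true payoff among all lists drawn in (d). Applying Lemma A.3 to the $2\Lambda$ draws from $\mathcal C_k$ gives

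$$\mathbb P\big(\Delta(A^\ast)>\varepsilon_k\big)\le112\cdot2^{-k}+(3/4)^{2\Lambda}\le113\cdot2^{-k}.$$

Consequently,

$$\mathbb E\Delta(A^\ast)\le\varepsilon_0+\sum_{k<s}\varepsilon_{k+1}\,\mathbb P\big(\Delta(A^\ast)>\varepsilon_k\big)\le(1+226s)\,\varepsilon_0 .$$

Let $\bar\xi$ be the largest value of $\xi$ among the drawn lists, for the probe in (c). That probe samples the uniform mixture of the rules $\mathcal C_k$, so

$$\mathbb E\bar\xi^2\le2\Lambda(s+1)\cdot\Lambda D/n_0\le2\Lambda/m.$$

Every score compared in (d), including $v$, is accurate within $\bar\xi$. If $A^\ast$ has weight $1$, the chosen list loses at most $2\bar\xi$ against it. Otherwise the chosen list loses at most $2\bar\xi$ against $A_0$. By Lemma A.1(b), it then loses at most $3\bar\xi+\sqrt m\,\bar\xi^2/4$ against $A^\ast$. The expected loss is $\mathcal O(\Lambda/\sqrt m)$, and $m^{-1/2}\le Cm^{\alpha-1}$. $\square$

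*Proof of Theorem 5.1.* Consider stage $s$, with $m=4^s$. Its incumbent has $\mathbb E\Delta(A_0)=\mathcal O(\Lambda Cm^{\alpha-1})$, by Lemma A.4 if $s>1$ and trivially if $s=1$. By Lemma A.3, the call to Cover at level $k$ has regret

$$\mathcal O\Big(\Lambda B_0\big[2^{-k}m\,\mathbb E\Delta(A_0)+2^{k(1-2\alpha)}Cm^\alpha+\sqrt{mM}\big]\Big).$$

Parts (a) and (c) last $\mathcal O(\Lambda B_0m)$ rounds. By Lemma A.1, each of these has expected regret at most $\mathbb E\Delta(A_0)+6m^{-1/2}$. Since $\alpha\ge1/2$, the whole stage costs

$$\mathcal O\big(\Lambda^2B_0(Cm^\alpha+\sqrt{mM})\big).$$

These bounds grow geometrically in $s$, so their sum is of the order of the last one. By Lemma A.4, the remaining rounds cost $\mathcal O(\Lambda CT\bar m^{\alpha-1})$.

There are $\mathcal O(\Lambda^2)$ calls to Cover, each with at most $N(S+1)+2N=\mathcal O(M\Lambda)$ episodes. Parts (a) and (c) add $\mathcal O(\Lambda^2)$ episodes in total. $\square$

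## B Proof of Theorem 5.4

**The problem.** Set

$$m_0=\big\lfloor(T/D)^{2/(3+\beta-2\alpha)}\big\rfloor,\quad M=\lceil m_0^\beta\rceil,\quad \gamma=\tfrac14\sqrt{M/m_0},\quad \varepsilon=\tfrac14m_0^{\alpha-1}.$$

Then $\varepsilon\le\gamma\le1/4$. Offers are binary strings of length at most $M$, and models are indexed by $\sigma\in\{0,1\}^M$. An outcome consists of two independent bits.

- The first bit is the payoff. Its mean is $1/2$ if $p=\sigma$, is $1/2-\varepsilon$ if $p$ is a proper prefix of $\sigma$, and is $1/2-\gamma$ otherwise.
- If $p$ is a proper prefix of length $j$, the second bit equals $\sigma_{j+1}$ with probability $1/2+\gamma$. Otherwise it is fair.

All means lie in $[1/4,3/4]$. Using $H^2\le\chi^2$ for each bit, any two outcome laws have $H^2\le27\gamma^2$.

**The base algorithm.** Post the current prefix $b=\lceil\gamma^{-2}\log T\rceil$ times and append the majority second bit. After $M$ such batches, keep posting the resulting string. By Hoeffding's inequality, each bit is decoded wrongly with probability at most $T^{-2}$. For $m\le T$, the regret is at most

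$$1+\varepsilon\min\{m,Mb\}=\mathcal O(m^\alpha\log T).$$

The number of batches is at most $\min\{M+1,\lceil m/b\rceil\}\le3m^\beta$.

**The oracle.** Contexts are uniform on a large finite set $\mathcal X$, and each has an independent uniform string $\sigma(x)$. The oracle displays a string $\hat\sigma(x)$ for every context and returns the corresponding models. It displays the truth on contexts already seen.

The seller's *view* consists of its past data, its own randomness and all displays so far. The oracle maintains the following invariant. Given the view, the errors $\hat\sigma_j(x)\ne\sigma_j(x)$ on unseen contexts are independent over $x$ and $j$, with probabilities $\delta_j\le1/2$. Initially every $\delta_j$ is $1/2$.

The oracle can lower $\delta_j$ to any $\delta_j'$ determined by the view. Consider the chain of binary symmetric channels $\sigma_j\to\hat\sigma_j'\to\hat\sigma_j$ with uniform input, first crossover probability $\delta_j'$ and overall crossover probability $\delta_j$. Draw the new display $\hat\sigma'_j$ from its conditional law given the two ends. The Markov property preserves the invariant.

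Let

$$\ell=\lceil2\log_2T\rceil+4,\qquad K=\frac D{324\gamma^2\ell}.$$

For large $T$ we have $M\ge2\ell$. The oracle works in $\lfloor M/(2\ell)\rfloor$ phases, each handling $2\ell$ bits. At the start of a phase, the first $o$ bits have $\delta_j=0$ and all others have $\delta_j=1/2$. For $0\le i\le\ell$, let

$$U_i=\sum_{\tau}\mathbb P_{x,\;p\sim\pi_\tau(\cdot\mid x)}\big(|p|\ge o+i\big),$$

where $\tau$ ranges over the rounds of this phase so far. After each round, and before giving its output, the oracle acts as follows.

- If $U_\ell\le2K$, it sets $\delta_{o+i}=\min\{1/2,K/U_{i-1}\}$ for $1\le i\le\ell$.
- Otherwise it reveals bits $o+1,\dots,o+2\ell$ and starts the next phase.

After the last phase it returns $f^\star$.

**The error bound.** The law of an offer of length $j$ depends only on the first $j+1$ bits of the model. Given the view, the current phase therefore contributes to (2) an expected amount at most

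$$27\gamma^2\Big(\sum_{i=1}^\ell\delta_{o+i}U_{i-1}+U_\ell\Big)\le27\gamma^2(\ell+2)K\le D/4 .$$

Now take an offer from a completed phase with offset $o'$. The displayed and true strings agree on their first $o'+2\ell$ bits. The offer can contribute only if it has at least that length and matches $\sigma(x)$ on bits $o'+\ell+1,\dots,o'+2\ell$. On unseen contexts, those bits were uniform given the view when the offer's rule was chosen. These offers therefore contribute an expected amount at most $27\gamma^2T2^{-\ell}\le D/4$.

Each quantity just bounded is, conditionally on the relevant view, an average over contexts of independent terms bounded by $2T$. For completed phases, we apply this observation one round at a time. The contexts already seen have mass at most $T/|\mathcal X|$. Chebyshev's inequality and a union bound show that (2) holds at all times with probability $1-o(1)$ as $|\mathcal X|\to\infty$, uniformly over sellers.

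If (2) would fail, the oracle returns $f^\star$ from then on. Thus (2) holds surely, and this modification changes the expected regret by $o(1)$.

**The regret.** At the end of a completed phase, $T\ge U_0\ge\dots\ge U_\ell>2K$. Since $K\ge1/(21\ell)$, we have $T/(2K)\le2^\ell$ for large $T$. Hence some $i$ has $U_i\ge U_{i-1}/2$.

Throughout that phase, $\delta_{o+i}$ was at least $K/U_{i-1}$, evaluated at the final count. An offer of length at least $o+i$ had a wrong bit in position $o+i$ with at least this probability, and then lost $\gamma$. The conditional expected regrets of the phase therefore sum to at least

$$\gamma U_iK/U_{i-1}-o(1)\ge\gamma K/2-o(1).$$

While any phase is running, some bit is uniform given the view. Each such round has conditional expected regret at least $\varepsilon/2-o(1)$.

On every sample path, either all phases finish or a phase is running in all $T$ rounds. Therefore

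$$\text{Regret}(T)\ge\min\Big\{\frac{\varepsilon T}2,\ \Big\lfloor\frac M{2\ell}\Big\rfloor\frac{\gamma K}2\Big\}-o(1)=\Omega\Big(\min\Big\{Tm_0^{\alpha-1},\ \frac{D\sqrt{m_0M}}{\log^2T}\Big\}\Big).$$

The choice of $m_0$ gives the stated rate. The bound holds on average over the strings $\sigma(x)$, so it holds for some fixed $f^\star$. $\square$

## C Proof of Proposition 5.5

For small $\delta>0$, define purchase probabilities $1/\psi_\pm(p)$ on $[0,1]$ by

$$\psi_\pm(p)=\max\{1+4p,\ 8p\pm\delta,\ 1/(1-p)\}.$$

Both $\psi_\pm$ are convex and increasing. Their virtual values $p-\psi_\pm/\psi_\pm'$ are therefore nondecreasing, and both valuation laws are regular. Where the two curves differ, $\psi_\pm\in[9/5,9]$ and $|\psi_+-\psi_-|\le2\delta$. One observation thus has KL divergence $\mathcal O(\delta^2)$.

The revenues $r_\pm(p)=p/\psi_\pm(p)$ satisfy

$$r_+(3/4)+r_-(1/3)=\frac1{8+4\delta/3}+\frac1{8-3\delta}\ge\frac14+\frac{5\delta}{192}.$$

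For $p\ge1/5$, we have $r_+(p)+r_-(p)\le16p^2/(64p^2-\delta^2)=1/4+\mathcal O(\delta^2)$. For $p<1/5$, the sum is below $2/9$. So the two regrets of any price sum to $\Omega(\delta)$.

Take $k$ equally likely contexts, and let $\mathcal F$ contain all $2^k$ assignments of signs. Changing one sign changes the law of the history by KL divergence $\mathcal O(\delta^2T/k)$. With $\delta=c\sqrt{k/T}$ for a small constant $c$, Pinsker's inequality bounds the total variation by $1/2$. Under a uniform assignment, each context then contributes $\Omega(\delta T/k)$ expected regret. Summing over the contexts gives $\Omega(\sqrt{kT})$. $\square$
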